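\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\UF}{\mathtt{UF}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cls}{cls}
\DeclareMathOperator{\den}{den}

\begin{document}

\begin{frontmatter}
\title{The Size--Delay Trade-off for Exact Unfoldings of\\ Interval Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

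\begin{abstract}
Hashemi, Hermanns and Turrini compose interval MDPs by first unfolding them into probabilistic automata, at a cost that can be exponential in the number $n$ of successors of a state. We determine how much is saved if the automaton may take up to $d$ steps, through hidden states, to reproduce one step exactly. For every fixed $d\ge2$, the worst-case size per state and action is $\exp(n^{2/d+o(1)})$. For $d=2$ it is still $2^{\Omega(n)}$. If the interval end points have a common denominator at most $2^L$, with $2\log n\le L\le n$, the worst-case size is $\exp((nL)^{1/d+o(1)})$. Our upper and lower bounds differ by a factor $O(\log n)$ in the exponent, and by a constant factor for polynomial denominators. Polynomial size is attainable for all intervals if and only if $d=\Omega(\log n)$.
\end{abstract}

\begin{keyword}
Interval MDP \sep Probabilistic Automaton \sep Unfolding \sep Succinctness \sep Lower Bound
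\end{keyword}
\end{frontmatter}

\section{Introduction}

\emph{Uncertainty} about a transition probability can be regarded as \emph{nondeterminism}: someone picks one of the admissible values. An interval Markov decision process (IMDP) describes the admissible distributions by one interval per successor. A probabilistic automaton (PA)~\cite{Seg95} lists finitely many distributions and lets a scheduler mix them. When all choices are resolved cooperatively, the two models express the same behaviours, but at very different sizes.

Hashemi, Hermanns and Turrini~\cite{HHT16} base their synchronous product of IMDPs on this correspondence. Their \emph{unfolding} replaces each set of admissible distributions by its extreme points, and they observe that the result may be exponentially large. This cannot be avoided if one step of the PA has to match one step of the IMDP. A PA can, however, assemble a distribution in several stages, using hidden states. We call the number of stages the \emph{delay}. It bounds the factor by which the translation stretches time.

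In this paper we determine how far the unfolding can be improved in this way. Let $U(n,L,d)$ be the worst-case size needed to reproduce exactly, with delay at most $d$, one interval transition with $n$ successors whose end points have a common denominator at most $2^L$. The value $L=\infty$ stands for arbitrary real end points. For large $n$, all $d\ge2$ and all $L\ge2\log n$ we prove
\begin{equation}\label{eq:main}
2^{\Omega(\kappa)}\;\le\;U(n,L,d)\;\le\;n^{O(\kappa)},
\qquad\text{where }\kappa=\Bigl(\frac{n\cdot\min\{L,n\}}{\log n}\Bigr)^{1/d},
\end{equation}
with absolute constants. Thus the cost is governed by the total number of bits in the intervals, up to about $n$ bits per interval. Further precision has almost no effect.

We obtain sharper bounds at both ends of this range. For polynomial denominators the answer is $n^{\Theta((n/\log n)^{1/d})}$, so a second step already reduces the size to $2^{O(\sqrt{n\log n})}$. For $n$-bit denominators, two steps still require size $2^{\Omega(n)}$. It also follows that logarithmic delay is necessary and sufficient for polynomial size.

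The lower bounds allow arbitrary real probabilities in the PA and hold up to probabilistic bisimilarity. The hard instances for~\eqref{eq:main} are chosen at random. The upper bound for real end points concerns size only; we do not bound the time needed to find the PA.

\paragraph*{Related work}
The translation through extreme points appears in work on bounded-parameter MDPs~\cite{GLD00} and on model checking~\cite{SVA06}, and it remains in use~\cite{BPSST26}. Polynomial-time verification algorithms~\cite{CHK13,PLSS13} bypass it by linear or convex programming. They do not produce an equivalent PA.

An acyclic PA can be read as a circuit of maximum and averaging gates. Hertrich and Loho~\cite{HL24} bound the size of such monotone networks from below by extension complexity. This gives nothing superlinear here, because our polytopes have at most $2n$ facets. Hertrich and Stargalla~\cite{HS26} prove size lower bounds for tropical circuits with scalar multiplication gates, in the tradition of Jerrum and Snir~\cite{JS82}. Our Lemma~\ref{lem:tight} belongs to the same tradition of asking how many extreme points one gate can serve. The rest of our argument has to exploit the depth, since the size becomes polynomial at logarithmic depth.

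The best lower bound for delay $d\ge2$ that we know to follow from earlier work comes from Boolean circuits. Read choices as disjunctions and distributions as conjunctions. A PA of delay $d$ for the intervals $[0,2/n]$ then becomes a monotone majority circuit of depth $2d$, and Boppana's theorem~\cite{Bop86} gives size $\exp(\Omega(n^{1/(2d-1)}))$ for fixed $d$. We raise the exponent $1/(2d-1)$ to $1/d$ for these intervals and to $2/d$ in general, and both values are optimal.

The role of precision also has Boolean precedents. Weighted threshold functions have small monotone circuits~\cite{BW06}, whose digit-by-digit treatment of the weights is akin to our Lemma~\ref{lem:digits}. Yet large weights are harder than small ones for shallow monotone circuits~\cite{COS17}. Replacing real vectors by integer ones is the theme of Frank and Tardos~\cite{FT87}. Lemma~\ref{lem:carry} needs much shorter integers than their method provides, and it uses a separation of scales in the spirit of~\cite{VY96}. Counting subspaces by sampling vectors from them, as in Lemma~\ref{lem:count}, is an idea of Kahn, Koml\'os and Szemer\'edi~\cite{KKS95}.

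\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} introduces the models and unfoldings with delay. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $n$ is assumed to exceed a suitable absolute constant. We write $e_i$ for the unit vectors, $\mathbf 1_J$ for the indicator vector of $J$, $|u|=\sum_iu_i$, and $u\circ\eps$ for the coordinatewise product. Inequalities, floors and positive parts $x_+$ of vectors are taken coordinatewise. The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean. Sums of sets are Minkowski sums, and $\CH$ is the convex hull. A vector is \emph{$m$-sparse} if it has at most $m$ nonzero entries. We say that a vector $w$ is \emph{constant on} $V\subseteq\{0,1\}^n$ if $w\cdot\eps$ has the same value for all $\eps\in V$.

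A point of an affine subspace of dimension $q$ is determined by $q$ suitable coordinates. Hence (cf.~\cite{Odl88})
\begin{equation}\label{eq:odl}
\text{such a subspace contains at most $2^q$ points of $\{0,1\}^n$.}
\end{equation}

\subsection{Interval Markov Decision Processes}

An \emph{interval set} on $n$ successors is a nonempty set
\[
Q=\{\,x\in\R^n\mid \underline p\le x\le\overline p,\ |x|=1\,\},\qquad \underline p,\overline p\in[0,1]^n .
\]
It has \emph{precision} $L$ if all entries of $\underline p$ and $\overline p$ are multiples of $1/D$ for one positive integer $D\le2^L$. Every interval set has precision $\infty$. An \emph{IMDP} has finitely many labelled states, one of them initial. Each state $s$ enables finitely many actions, at least one, and each such action $a$ comes with an interval set $Q^{s,a}$ of distributions over successor states.

For $u\ge0$ and $0\le r\le|u|$ let
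\[
P(u,r)=\{\,x\in\R^n\mid 0\le x\le u,\ |x|=r\,\}.
\]
Then $Q=\underline p+P(\overline p-\underline p,1-|\underline p|)$, and $P(u,r)+P(u',r')\subseteq P(u+u',r+r')$. A vertex of $P(u,r)$ has at most one coordinate strictly between its bounds. So there are at most $n2^n$ vertices, and they are integral if $u$ and $r$ are.

\subsection{Probabilistic Automata}

As in~\cite{HHT16}, automata carry no actions. A \emph{PA} has finitely many labelled states, one of them initial, and finitely many transitions $s\to\mu$, where $\mu$ is a distribution over states. Its \emph{size} is the sum of the support sizes of its transitions.

A \emph{probabilistic bisimulation} is an equivalence on states such that related states have the same label and their transitions span the same convex set of distributions over equivalence classes. Two PAs are bisimilar if such a relation on their disjoint union relates the initial states.

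The unfolding $\UF(\mathfrak I)$ of an IMDP $\mathfrak I$, as defined in~\cite{HHT16}, keeps the states of $\mathfrak I$. It has a transition $s\to\mu$ for each vertex $\mu$ of each $Q^{s,a}$.

\subsection{Unfoldings with Delay}

\begin{definition}\label{def:unfold}
Consider a PA in which every state has a transition and some states, including the initial one, are declared \emph{visible}. Suppose that every path of $d$ transitions enters a visible state. The \emph{macro automaton} consists of the visible states. Its transitions from $s$ are the extreme points of the set of distributions of the next visible state that schedulers can produce from $s$. The PA is an \emph{unfolding of $\mathfrak I$ with delay $d$} if its macro automaton is bisimilar to $\UF(\mathfrak I)$.
\end{definition}

Schedulers may be randomized and history dependent. It suffices to study a single interval set.

\begin{definition}
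A \emph{gadget} is an acyclic PA with a \emph{root} and \emph{exits} $1,\dots,n$. The exits are exactly the states without transitions, and all other states are reachable from the root. The \emph{height} of a state is the length of a longest path from it, and the \emph{delay} is the height of the root. The exit distributions achievable from a state are given by $\Out(i)=\{e_i\}$ and
\[
\Out(s)=\CH\Bigl(\,\bigcup_{s\to\mu}\ \sum_t\mu(t)\Out(t)\Bigr).
\]
Let $X$ be a polytope whose points all have the same coordinate sum $r>0$, called its \emph{mass}. A state $s$ \emph{realizes} $X$ if $\Out(s)=X/r$. A \emph{gadget for $X$} is one whose root realizes $X$.

We let $U(n,L,d)$ be the least $\sigma$ such that every interval set on $n$ successors with precision $L$ has a gadget of delay at most $d$ and size at most $\sigma$.
\end{definition}

Listing the vertices gives $U(n,\infty,1)\le n^22^n$.

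\begin{example}
Take four successors, each with the interval $[0,\frac12]$. The vertices are the uniform distributions on the six pairs. Let a hidden state $t$ choose between exits $1$ and $2$, and let $t'$ choose between exits $3$ and $4$. A root with three transitions, uniform on $\{1,2\}$, on $\{3,4\}$ and on $\{t,t'\}$, gives a gadget of delay $2$. Its last transition accounts for four vertices at once.
\end{example}

\begin{proposition}\label{prop:local}
\begin{enumerate}
\item If every $Q^{s,a}$ has a gadget of delay at most $d$, then $\mathfrak I$ has an unfolding with delay $d$ whose size is at most the sum of their sizes.
\item Let $\mathfrak I_Q$ consist of an initial state with the single interval set $Q$ and of $n$ absorbing successors, all states having different labels. An unfolding of $\mathfrak I_Q$ with delay $d$ and size $\sigma$ yields a gadget for $Q$ of delay at most $d$ and size at most $\sigma$.
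\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, identify the root of the gadget for $Q^{s,a}$ with $s$, and its exits with the successors. In both the macro automaton and $\UF(\mathfrak I)$, the transitions of $s$ span $\CH(\bigcup_aQ^{s,a})$.

For the second part, bisimilarity implies that the achievable distributions of the label of the next visible state form exactly the set $Q$. Keep the initial state and the hidden states reachable before the next visible state. Redirect every edge into a visible state to the exit with that label.
\end{proof}

All our gadgets are built by one rule. Suppose that $X$ has mass $r>0$ and
\begin{equation}\label{eq:rule}
X=\CH\Bigl(\,\bigcup_i\ \sum_j\alpha_{ij}X_{ij}\Bigr),\qquad\alpha_{ij}\ge0,
\end{equation}
where $X_{ij}$ has mass $r_{ij}$ and is realized by a state $t_{ij}$. Summands equal to $\{0\}$ are omitted. Then $X$ is realized by a new state whose $i$-th transition moves to $t_{ij}$ with probability $\alpha_{ij}r_{ij}/r$.

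In particular, a translation by $\underline p=\sum_i\underline p_ie_i$ can be merged into the transitions of the root. This keeps the delay and multiplies the size by at most $n+1$. For upper bounds we may therefore work with $P(u,r)$ for $r>0$.

\section{Small Unfoldings}\label{sec:upper}

\subsection{End Points of Bounded Precision}

We cut the bounds into digits and arrange the digits in one sequence. The mass placed on a segment of this sequence can take only polynomially many values, which allows divide and conquer.

\begin{lemma}\label{lem:digits}
Let $u$ and $r$ be integral, with all $u_i<n^\ell$ for an integer $\ell\ge1$. Let $d\ge1$ and $k\ge2$ be integers with $k^d\ge2\ell n/\log n$. Then $P(u,r)$ has a gadget of delay at most $d$ and size $\ell\cdot n^{O(k)}$.
\end{lemma}

\begin{proof}
If $k\log n>n$, list the vertices. So assume $k\log n\le n$.

We use a redundant expansion in base $n$. The lowest digit $b$ of an integer $v\ge0$ is $v$ itself if $v<n-1$. Otherwise it is the number in $[n-1,2n-2]$ congruent to $v$ modulo $n$. The remaining digits are those of $(v-b)/n$. This gives $u_i=\sum_{j<\ell}n^jb_{ji}$, where every digit below a nonzero digit is at least $n-1$. By induction on the number of digits, every integer in $[0,u_i]$ equals $\sum_jn^jy_{ji}$ for some integers $0\le y_{ji}\le b_{ji}$.

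Order the \emph{cells} $(j,i)$ by the row $j$ first and by $i$ second. A \emph{table} on a segment $I$ of this order is a choice of integers $0\le y_{ji}\le b_{ji}$ for $(j,i)\in I$. Its vector is $\sum_In^jy_{ji}e_i$, and its mass is the coordinate sum of that vector. Let $X(I,\rho)$ be the convex hull of the vectors of the tables on $I$ of mass $\rho$. If $I$ consists of all cells, then $X(I,r)=P(u,r)$.

Call $\rho$ \emph{admissible} for $I$ if some table on all cells, of mass $r$, puts mass $\rho$ on $I$. For a prefix ending in row $j$, an admissible mass is below $2n^{j+2}$ and congruent to $r$ modulo $n^j$. So a prefix has at most $2n^2$ admissible masses, and a segment has at most $4n^4$.

Let $\rho$ be admissible for $I$, and cut $I$ into segments $I_1,\dots,I_q$. Every table on $I$ of mass $\rho$ extends to a table on all cells of mass $r$. Hence
\[
X(I,\rho)=\CH\Bigl(\,\bigcup\ \sum_{a=1}^qX(I_a,\rho_a)\Bigr),
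\]
where the union ranges over admissible $\rho_1,\dots,\rho_q$ with sum $\rho$.

Now cut each row into at most $2n/(k\log n)$ segments of at most $\lceil k\log n\rceil$ cells. There are at most $k^{d-1}$ segments in all. Make them the leaves of an ordered tree of height at most $d-1$ whose inner nodes have between $2$ and $k$ children. Create a state for each of the at most $2\ell n$ nodes and each positive admissible mass.

At an inner node, rule~\eqref{eq:rule} needs at most $(4n^4)^k$ transitions. At a leaf in row $j$, the polytope $X(I,\rho)$ is $n^j$ times a polytope $P(b,c)$ on at most $\lceil k\log n\rceil$ coordinates. It has $n^{O(k)}$ vertices, which we list.
\end{proof}

\subsection{Arbitrary End Points}

For real data, we spend the first step on reducing the precision. We show that $n^{O(k)}$ transitions suffice to pass to integers with $O(n/k)$ digits in base $n$. The main case is that of vertices with every coordinate at one of its bounds.

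We use two standard facts on lattices. First, $\det(K\cap\Z^n)=\det(K^\perp\cap\Z^n)$ for every rational subspace $K$~\cite{Sch67}; the zero lattice has determinant $1$. Second, let $\Gamma\subseteq\Z^n$ be a lattice and $x\in\spn\Gamma$. Then
\begin{equation}\label{eq:conformal}
x=\sum_j\beta_j\gamma_j,\qquad\beta_j>0,\quad\gamma_j\in\Gamma,\quad\|\gamma_j\|_\infty\le\det\Gamma,
\end{equation}
with at most $n$ terms, where every nonzero entry of $\gamma_j$ has the sign of the corresponding entry of $x$. This is the conformal decomposition into vectors of minimal support~\cite{Roc69}. By Cramer's rule, each such vector can be scaled to a vector of $\Gamma$ whose nonzero entries are, up to sign, maximal minors of a basis matrix. These are at most $\det\Gamma$ in absolute value, by the Cauchy--Binet formula.

\begin{lemma}\label{lem:carry}
Let $1\le k\le n$ be an integer, and let $u\in\R^n_{\ge0}$ be constant on a nonempty set $V\subseteq\{0,1\}^n$. Then $u$ is a nonnegative combination of integer vectors $b_1,\dots,b_n$ with entries in $[0,n^{12\lceil n/k\rceil}]$ such that the tuple $(b_j\cdot\eps)_{j\le n}$ takes $n^{O(k)}$ values as $\eps$ ranges over $V$.
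\end{lemma}

\begin{proof}
Put $B=n^{\lceil n/k\rceil}$ and $A=B^6$. Let $K\ni u$ be the space of vectors that are constant on $V$. The space $K^\perp$ is spanned by vectors in $\{-1,0,1\}^n$, so Hadamard's inequality gives $\det(K\cap\Z^n)\le n^{n/2}\le B^k$.

A \emph{carry} is an integer vector $g$ within $\ell_\infty$-distance $2$ of $K$. For a carry, $g\cdot\eps$ takes at most $4n+1$ values on $V$. We shall collect a set $G$ of $O(k)$ carries and put $K'=K+\spn G$. For $b\in K'$ and $\eps\in V$, the number $b\cdot\eps$ is determined by $(g\cdot\eps)_{g\in G}$. So it suffices to find the vectors $b_j$ in $K'$.

Sort the coordinates so that $u_1\ge\dots\ge u_n$. Let $K_i$ consist of the vectors of $K$ supported on $[i]$, and put $\Lambda_i=K_i\cap\Z^n$ and $D_i=\det\Lambda_i$. If $K_i\ne K_{i-1}$, then $\Lambda_i=\Lambda_{i-1}\oplus\Z f_i$ for some $f_i$. The component $f_i^*$ of $f_i$ orthogonal to $K_{i-1}$ has length $D_i/D_{i-1}$. This length is at least $1$, since the $i$-th entry of $f_i^*$ is a nonzero integer. Thus $1=D_0\le\dots\le D_n\le B^k$.

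\emph{Step 1: rounding.}
Put into $G$ all vectors $\lfloor B^{-j}f_i^*\rfloor$ with $1\le j\le h_i:=\lfloor\log_B\|f_i^*\|\rfloor$. There are at most $k$ of them. We claim that every $y\in K_i$ is within $\ell_\infty$-distance $2B^2$ of an integer vector of $K'$ supported on $[i]$.

After subtracting a vector of $\Lambda_i$, we have $y=\sum_{q\le i}\theta_qf_q^*$ with $0\le\theta_q<1$. Let $a_1,a_2,\dots$ be the digits of $\theta_q$ in base $B$. Replacing $\theta_qf_q^*$ by $\sum_{j\le h_q}a_j\lfloor B^{-j}f_q^*\rfloor$ causes an error of at most $(h_q+1)B$. The total error is at most $(k+n)B\le2B^2$, as claimed.

\emph{Step 2: blocks.}
Make a singleton block of each $i$ with $\lfloor\log_BD_i\rfloor>\lfloor\log_BD_{i-1}\rfloor$, and a block of each maximal run of other indices. This gives $p\le2k+1$ blocks $J_a=\{i_{a-1}+1,\dots,i_a\}$, where $i_0=0$. Put $E_a=D_{i_a}/D_{i_{a-1}}$. Every block is a singleton or has $E_a\le B$. Add the carries $\mathbf 1_{[i_a]}$ to $G$.

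Let $\Gamma_a$ be the restriction of $\Lambda_{i_a}$ to the coordinates in $J_a$. On the orthogonal complement of $K_{i_{a-1}}$ in $K_{i_a}$, restriction to $J_a$ is injective and has singular values at most $1$. It maps the projection of $\Lambda_{i_a}$, a lattice of determinant $E_a$, onto the integer lattice $\Gamma_a$. Hence $1\le\det\Gamma_a\le E_a$, and each singular value is at least $1/E_a$. That is,
\begin{equation}\label{eq:lift}
\dist(y,K_{i_{a-1}})\le E_a\,\bigl\|y|_{J_a}\bigr\|\qquad\text{for all }y\in K_{i_a}.
\end{equation}
Let $m_a$ be the largest entry of $u$ on $J_a$, and let $R_a=\dist(u,K_{i_a})$, so that $R_p=0$. Applying~\eqref{eq:lift} to the projection of $u$ onto $K_{i_a}$ gives
\begin{equation}\label{eq:R}
R_{a-1}\le R_a+E_a(\sqrt n\,m_a+R_a)\le BE_a\max\{m_a,R_a\}.
\end{equation}

\emph{Step 3: approximating $u$ at every scale.}
An \emph{$\alpha$-approximation} is an integer vector $t$ with
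\begin{equation}\label{eq:approx}
(u/\alpha-A)_+\le t\le(u/\alpha-1)_+ ,
\end{equation}
where scalars are subtracted from every entry. We want one in $K'$ for every integer power $\alpha$ of $A$. Call $\alpha$ \emph{exceptional} if, for some $a\in[p]$,
\[
m_a/A<\alpha\le m_a\qquad\text{or}\qquad R_{a-1}/(BE_a)\le\alpha<R_{a-1}.
\]
Since $\prod_aE_a\le B^k$, at most $3p+k$ powers of $A$ are exceptional. For each of them we add $\lfloor(u/\alpha-1)_+\rfloor$ to $G$; it is both a carry and an $\alpha$-approximation. This completes $G$.

Let $\alpha$ be a power that is not exceptional. If $m_1<\alpha$, take $t=0$. Otherwise let $a$ be the last index with $m_a\ge\alpha$. Then $m_a\ge A\alpha$. Also $R_a\le\alpha$. Indeed, if not, take the first $a'>a$ with $R_{a'}\le\alpha$. Then~\eqref{eq:R} gives $\alpha<R_{a'-1}\le BE_{a'}\alpha$, which makes $\alpha$ exceptional.

So $x=u/\alpha$ is within distance $1$ of some $x'\in K_{i_a}$. We next define an index $i$, a vector $t'\in\Lambda_{i_a}$ and a vector $y\in K_i$ with $\|x'-t'-y\|\le3B^4$.

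If $J_a$ is a singleton, take $i=i_a$, $t'=0$ and $y=x'$.

Otherwise $E_a\le B$, and we take $i=i_{a-1}$. Decompose $x'|_{J_a}=\sum_j\beta_j\gamma_j$ as in~\eqref{eq:conformal}, with $\gamma_j\in\Gamma_a$. Choose $t'\in\Lambda_{i_a}$ with
\[
t'|_{J_a}=\sum_j(\lfloor\beta_j\rfloor-2)_+\,\gamma_j .
\]
All entries of $x'$ are at least $-1$, so a $\gamma_j$ with a negative entry has $\beta_j\le1$ and does not contribute. Hence $t'\ge0$ on $J_a$. At a coordinate of $J_a$ where $t'$ is positive, $x'-t'\ge2$ and so $x-t'\ge1$. Moreover, $x'$ and $t'$ differ by at most $3nB\le3B^2$ at each coordinate of $J_a$. Thus $t'$ satisfies~\eqref{eq:approx} on $J_a$, and~\eqref{eq:lift} provides the required $y$.

In both cases, round $y$ to $y'$ by Step~1 and put
\[
t=t'+y'-B^5\,\mathbf 1_{[i]}\in K'.
\]
On $[i]$ we have $x\ge A$, and the entries of $x-t$ differ from $B^5$ by at most $1+3B^4+2B^2$, so they lie in $[1,A]$. On $[i_a]\setminus[i]$ we have $t=t'$. Beyond $i_a$ we have $t=0$ and $x<1$. So $t$ satisfies~\eqref{eq:approx}.

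\emph{Step 4: digits.}
For $j\in\Z$ let $t_j\in K'$ be an $A^{-j}$-approximation. By~\eqref{eq:approx},
\[
A^ju-A^2\le At_{j-1}\le(A^ju-A)_+\le t_j\le A^ju .
\]
So $t_j-At_{j-1}$ is an integer vector of $K'$ with entries in $[0,B^{12}]$. We have $t_j=0$ for all sufficiently negative $j$, and $A^{-j}t_j\to u$ as $j\to\infty$. Therefore
\[
u=\sum_{j\in\Z}A^{-j}(t_j-At_{j-1}).
\]
Only finitely many distinct vectors $t_j-At_{j-1}$ occur. By Carath\'eodory's theorem for cones, $n$ of them suffice.
\end{proof}

\begin{lemma}\label{lem:first}
Let $1\le k\le n$ be an integer and let $u,r$ be real. Then $P(u,r)$ is the convex hull of $n^{O(k)}$ sets of the form $\sum_{j\le2n}\alpha_jP(b_j,c_j)$, where $\alpha_j\ge0$, the $b_j$ and $c_j$ are integral, and the entries of $b_j$ are at most $n^{12\lceil n/k\rceil}$.
\end{lemma}

\begin{proof}
It suffices to cover the vertices by such sets contained in $P(u,r)$. For the vertices $u\circ\eps$ with $\eps\in\{0,1\}^n$, apply Lemma~\ref{lem:carry} to $V=\{\eps\mid u\cdot\eps=r\}$. If $u=\sum_j\alpha_jb_j$ is the resulting decomposition, then
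\[
u\circ\eps\in\sum_j\alpha_jP(b_j,b_j\cdot\eps)\subseteq P(u,r),
\]
and only $n^{O(k)}$ different sets occur.

Any other vertex $x$ has one coordinate $i$ with $0<x_i<u_i$, and $x_j=u_j\eps_j$ with $\eps_j\in\{0,1\}$ for $j\ne i$. Let $\delta$ be the integer power of $2$ with
\[
n\delta\le\min\{x_i,u_i-x_i\}<2n\delta .
\]
For $j\ne i$ put $\tilde u_j=\lfloor u_j/\delta\rfloor$ and $\rho_j=u_j-\delta\tilde u_j$. Put $\tilde u_i=\rho_i=\eps_i=0$ and $c=\tilde u\cdot\eps$. Since $|\rho|\le n\delta$, the number $r-\delta c=x_i+\rho\cdot\eps$ lies between $|\rho|$ and $u_i$. Hence the set
\[
Y=\sum_{j\ne i}\rho_jP(e_i+e_j,1)+(r-\delta c-|\rho|)P(e_i,1)
\]
is contained in $P(u-\delta\tilde u,r-\delta c)$. It contains $x-\delta\tilde u\circ\eps$ and depends only on $(i,\delta,c)$. By the first paragraph, the points $\delta\tilde u\circ\eps$ with $\tilde u\cdot\eps=c$ are covered by $n^{O(k)}$ sums of $n$ terms inside $P(\delta\tilde u,\delta c)$. Adding $Y$ to them covers all vertices with the given triple $(i,\delta,c)$.

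It remains to see that there are polynomially many triples. The number $r-\delta c$ is within $3n\delta$ of $0$ or of $u_i$, so $c$ has $O(n)$ values for given $i$ and $\delta$.

For $\delta$ we use a weak form of a lemma of Goemans (see~\cite{Rad98}). The number $\min\{x_i,u_i-x_i\}$ has the form $z\cdot(u,r)$ with $z\in\{-1,0,1\}^{n+1}$. Consider a sequence of positive numbers of this form, each more than $(n+2)!$ times its predecessor. By Cramer's rule, none of their vectors $z$ lies in the span of the preceding ones. So the sequence has at most $n+1$ terms. All positive numbers of this form therefore lie in $n+1$ intervals of ratio $(n+2)!$, and $\delta$ has $O(n^2\log n)$ values.
\end{proof}

\begin{theorem}\label{thm:upper}
With absolute constants,
\begin{align*}
U(n,L,d)&\le n^{O((nL/\log^2n)^{1/d})}&&\text{for $d\ge1$ and $\log n\le L\le n$,}\\
U(n,\infty,d)&\le n^{O((n^2/\log n)^{1/d})}&&\text{for $d\ge2$.}
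\end{align*}
\end{theorem}

\begin{proof}
For the first bound, clear the denominator and apply Lemma~\ref{lem:digits} with $\ell=\lfloor L/\log n\rfloor+1$ and $k=\lceil(2\ell n/\log n)^{1/d}\rceil$.

For the second, let $k=\lceil(52n^2/\log n)^{1/d}\rceil$. If $k>n$, list the vertices. Otherwise build the root from Lemma~\ref{lem:first} by rule~\eqref{eq:rule}. The summands have entries below $n^\ell$ with $\ell=13\lceil n/k\rceil\le26n/k$, and $k^{d-1}\ge2\ell n/\log n$. By Lemma~\ref{lem:digits}, each of them has a gadget of delay at most $d-1$ and size $n^{O(k)}$.
\end{proof}

\section{Lower Bounds for Unfoldings}\label{sec:lower}

\subsection{From Gadgets to Linear Equations}

Fix a vector $u>0$ and a number $r$ such that $V=\{\eps\in\{0,1\}^n\mid u\cdot\eps=r\}$ is nonempty. Fix also a size $\sigma\ge2$.

Call a nonempty finite set $W$ of vectors \emph{compatible} if all its members are constant on one set $V'\subseteq V$ with $|V'|\ge|V|/\sigma$. Let $\cW_0=\{0,e_1,\dots,e_n\}$, and let $\cW_{h+1}$ consist of the nonnegative combinations of compatible subsets of $\cW_h$. Each member of $\cW_h$ is compatible on its own, so $\cW_h\subseteq\cW_{h+1}$.

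\begin{lemma}\label{lem:tight}
If an interval set $Q=\underline p+\theta P(u,r)$ with $\theta>0$ has a gadget of delay at most $d$ and size $\sigma$, then $u\in\cW_d$.
\end{lemma}

\begin{proof}
Assign to each state $s$ a box $[v_s,v_s+w_s]$ containing $\Out(s)$. For the root take $[\underline p,\underline p+\theta u]$, and for every other state take the smallest such box. For a transition $\tau=(s\to\mu)$ put $v_\tau=\sum_t\mu(t)v_t$ and $w_\tau=\sum_t\mu(t)w_t$. Then $[v_\tau,v_\tau+w_\tau]$ is the smallest box containing $\sum_t\mu(t)\Out(t)$, so it lies in the box of $s$.

Let $\eps\in V$. Call $s$ \emph{$\eps$-tight} if $v_s+w_s\circ\eps\in\Out(s)$. The root is $\eps$-tight. Call $\tau$ \emph{$\eps$-tight} if all its successors are and $v_\tau+w_\tau\circ\eps=v_s+w_s\circ\eps$.

Every $\eps$-tight state $s$ other than an exit has an $\eps$-tight transition. Indeed, $v_s+w_s\circ\eps$ is a corner of the box, and hence an extreme point of $\Out(s)$. So it equals $\sum_t\mu(t)z_t$ for one transition $s\to\mu$ and some $z_t\in\Out(t)$. Coordinate $i$ of this sum is as small as possible if $\eps_i=0$ and as large as possible if $\eps_i=1$. The same must then hold for each $z_t$ with $\mu(t)>0$, which says that $z_t=v_t+w_t\circ\eps$.

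Let $V_\tau$ be the set of $\eps\in V$ for which $\tau$ is $\eps$-tight, and let
\[
W_\tau=\{\,w_t\mid\mu(t)>0\,\}\cup\{\,e_i\mid w_\tau(i)<w_s(i)\,\}.
\]
The vector $w_s$ is a nonnegative combination of $W_\tau$. Each member of $W_\tau$ is constant on $V_\tau$. For $w_t$ this holds because $w_t\cdot\eps=1-|v_t|$. For $e_i$, the boxes of $\tau$ and $s$ cannot share both their lower and their upper end in coordinate $i$, so only one value of $\eps_i$ occurs in $V_\tau$.

There are at most $\sigma$ transitions. So some $\eps\in V$ lies in no $V_\tau$ with $|V_\tau|<|V|/\sigma$. For this $\eps$, every $\eps$-tight transition has a compatible set $W_\tau$. Exits have $w_s=0$. By induction, $w_s\in\cW_h$ for every $\eps$-tight state of height at most $h$. At the root this gives the claim.
\end{proof}

In the instances below every exit is reachable, so $\sigma\ge n$. We write
\[
\lambda=\lceil\log(2n\sigma)\rceil\le4\log\sigma .
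\]

\subsection{Equal Intervals}

We use the Erd\H{o}s--Littlewood--Offord inequality~\cite{Erd45} in the following form. If $v$ has at least $a\ge1$ nonzero entries and $\eps$ is uniform in $\{0,1\}^n$, then $v\cdot\eps$ takes any given value with probability at most $(a+1)^{-1/2}$.

\begin{theorem}\label{thm:equal}
Let all $n$ successors have the interval $[0,1/\lfloor n/2\rfloor]$. For all $d\ge1$, every gadget of delay at most $d$ has size $n^{\Omega((n/\log n)^{1/d})}$, with an absolute constant.
\end{theorem}

\begin{proof}
Here $u=\mathbf 1_{[n]}$, $r=\lfloor n/2\rfloor$ and $|V|\ge2^n/(n+1)$. So a compatible set is constant on at least a fraction $2^{-\lambda}$ of the cube.

Let $W$ be a compatible set of nonnegative $a$-sparse vectors, where $1\le a\le n$. Go through $W$ and close a group as soon as its supports cover at least $a$ coordinates not covered by earlier groups. Each closed group covers fewer than $2a$ new coordinates, and the leftover vectors cover fewer than $a$.

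The sum of a group is nonzero on its new coordinates and zero on those of later groups. Reveal $\eps$ group by group and apply the inequality above to these sums. If there are $g$ closed groups, we get $2^{-\lambda}\le(a+1)^{-g/2}$. Hence the supports in $W$ cover at most $2ag+a\le5\lambda a/\log(a+1)$ coordinates.

Put $a_0=1$ and $a_{h+1}=5\lambda a_h/\log(a_h+1)$. While $a_h<n$, each step multiplies $a_h$ by at least $5$. Let $q$ be the first index with $a_q\ge n$. For $h\le q$ the vectors in $\cW_h$ are $a_h$-sparse, so Lemma~\ref{lem:tight} gives $q\le d$. The ratios $a_{h+1}/a_h$ decrease for $h<q$, which implies $a_h\ge n^{h/q}$. Therefore
\[
n\le a_q\le5\lambda\prod_{h=1}^{q-1}\frac{5\lambda q}{h\log n}\le\frac{(5e\lambda)^q}{(\log n)^{q-1}} .
\]
Thus $5e\lambda\ge(n/\log n)^{1/d}\log n$.
\end{proof}

\subsection{Counting Flats}

Supports have at most $n$ elements, so they cannot account for the $nL$ bits of an instance. We count instead how many different vectors $\cW_h$ can contain. As the coefficients are real, we first replace each vector by a finite object.

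The \emph{flat} of a set $W$ of vectors is
\[
F(W)=\{\,z\in\{-1,0,1\}^n\mid w\cdot z=0\text{ for all }w\in W\,\}.
\]
A flat $F$ is determined by its span, and we put $\codim F=n-\dim\spn F$. It partitions $\{0,1\}^n$ into \emph{classes}, two points being equivalent if their difference lies in $F$. Let $\cls F$ be the number of classes, and let $\den F$ be the size of a largest class divided by $2^n$. Intersections of flats are flats, and $\cls(F\cap F')\le\cls F\cdot\cls F'$. Enlarging a flat increases neither $\cls$ nor $\codim$. For integers $1\le m\le n$ we write $g(m)=\log(en/m)$.

\begin{lemma}\label{lem:flats}
Let $F$ be a flat.
\begin{enumerate}
\item If $\den F\ge2^{-m}$, then $\codim F\le m$ and $\log\cls F\le m\,g(m)$.
\item At most $(\cls F)^{2\codim F}$ flats contain $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
A class lies in a translate of $\spn F$, so~\eqref{eq:odl} gives $\codim F\le m$.

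Pick the lexicographically first point of each class. Suppose that these points shatter a set $J$ of coordinates, that is, show every pattern on it. Then no nonzero $z\in F$ is supported on $J$. Otherwise choose the sign of $z$ so that its first nonzero entry is $-1$; some picked point $\eps$ has $\eps+z\in\{0,1\}^n$, and this is an earlier point of its class. So within a class, the coordinates outside $J$ determine the point, and $|J|\le m$. The Sauer--Shelah lemma~\cite{Sau72} now gives $\cls F\le\sum_{j\le m}\binom nj\le(en/m)^m$.

For the second part, the span of a flat containing $F$ arises from $\spn F$ by adding $\codim F$ vectors $\eps-\eps'$, possibly zero. Modulo $\spn F$, each of them depends only on the classes of $\eps$ and $\eps'$.
\end{proof}

For an integer $1\le m\le n/4$ we define families of flats that do not depend on $u$.
\begin{itemize}
\item $\cF_2(m)$ consists of the flats containing some $F(W)$, where $W$ is a set of $m$-sparse vectors with $\den F(W)\ge2^{-m}$.
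\item For $h\ge3$, $\cF_h(m)$ consists of the flats containing some intersection $F_1\cap\dots\cap F_m$ of codimension at most $m$, where $F_1,\dots,F_m\in\cF_{h-1}(m)$.
\end{itemize}
To describe a member of $\cF_2(m)$, one could describe the flats of up to $m$ sparse vectors separately. That would take about $m^3$ bits. The next lemma saves a factor of about $m$, which is needed for the right exponent.

\begin{lemma}\label{lem:count}
For $h\ge2$,
\[
\log|\cF_h(m)|\le(97+2h)\,m^hg(m)\le(11m)^hg(m),
\]
and $\log\cls F\le m^{h-1}g(m)$ for all $F\in\cF_h(m)$.
\end{lemma}

\begin{proof}
Write $g=g(m)\ge1$. The bound on $\cls F$ follows from Lemma~\ref{lem:flats} for $h=2$, and by induction for larger $h$. For $h\ge3$, Lemma~\ref{lem:flats} then gives
\[
\log|\cF_h(m)|\le m\log|\cF_{h-1}(m)|+2m^hg .
\]
It remains to show $\log|\cF_2(m)|\le101m^2g$.

Let $z$ be the difference of two independent uniform points of $\{0,1\}^n$. For a subspace $H$ let $\pi(H)=\Pr[z\perp H]$. This is the probability that the two points lie in the same class of $F(H)$. Together with~\eqref{eq:odl}, this gives
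\[
(\den F(H))^2\le\pi(H)\le\den F(H)\le2^{-\dim H}.
\]
Let $W$ be as in the definition of $\cF_2(m)$. Choose a subspace $H\supseteq W$ that maximizes $\pi(H)2^{\dim H/2}$; this expression takes finitely many values. Then
\[
\pi(H)^{1/2}\ge\pi(H)2^{\dim H/2}\ge\pi(\spn W)\ge2^{-2m}.
\]
By maximality, every $w\notin H$ satisfies
\begin{equation}\label{eq:robust}
\Pr[\,w\cdot z\ne0\mid z\perp H\,]\ge1-2^{-1/2}>\tfrac14 .
\end{equation}
Let $H_0$ be the span of the $m$-sparse vectors of $H$. Then $F(H_0)\subseteq F(W)$ and $\den F(H_0)\ge2^{-4m}$. By Lemma~\ref{lem:flats}, at most $2^{32m^2g}$ flats contain $F(H_0)$. So it suffices to show that at most $2^{69m^2g}$ spaces $H_0$ arise.

Draw $q=\lceil16mg\rceil$ independent copies of $z$. Let $\hat H$ be the span of the $m$-sparse vectors orthogonal to all of them. With probability at least $2^{-4mq}$, all samples are orthogonal to $H$. Condition on this event.

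Fix a set $J$ of $m$ coordinates. The vectors supported on $J$ and orthogonal to the first $j$ samples form a space containing $H\cap\R^J$. Let $x_j\le m$ be the difference of the two dimensions. If $x_j>0$, the next sample decreases it with probability at least $1/4$, by~\eqref{eq:robust}. So each sample multiplies the expectation of $2^{x_j}-1$ by at most $7/8$.

The probability that $x_q>0$ for some $J$ is therefore at most $\binom nm2^m(7/8)^q\le1/2$. If $x_q=0$ for all $J$, then $\hat H=H_0$. Without the conditioning we obtain
\[
\Pr[\hat H=H_0]\ge2^{-4mq-1}\ge2^{-69m^2g}.
\]
The distribution of $\hat H$ does not depend on $W$, and these events are disjoint for different $H_0$. This bounds the number of spaces $H_0$ as required.
\end{proof}

\subsection{Random Intervals}

Fix a constant $0<\gamma<1/100$ with $102\gamma\log(e/\gamma)\le1/40$, and an integer $1\le\ell\le\gamma n/2$. The vector $u$ has two kinds of coordinates.
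\begin{itemize}
\item There are three \emph{counters}. Counter $a\in\{1,2,3\}$ consists of coordinates $(j,a)$ for $0\le j<\ell$, with $u_{j,a}=2^j$.
\item The other $n-3\ell$ coordinates are \emph{free}. Their entries are independent and uniform in $\{1,\dots,2^\ell\}$.
\end{itemize}
Among the values of $u\cdot\eps$ that are at least $|u|/2$, let $r$ be a most frequent one. Then
\[
2^\ell\le r\le n2^\ell\qquad\text{and}\qquad|V|\ge2^{n-\ell}/(2n).
\]
Our interval set is $P(u,r)/r$, given by the intervals $[0,u_i/r]$. Every compatible set is constant on some $V'\subseteq V$ with $|V'|\ge2^{n-\ell-\lambda}$.

By~\eqref{eq:odl}, such a set $V'$ satisfies at most $\ell+\lambda$ independent linear equations. The counters remove the term $\ell$.

\begin{lemma}\label{lem:dim}
For every choice of the free entries and every $V'\subseteq V$ with $|V'|\ge2^{n-\ell-\lambda}$, the space $K$ of vectors constant on $V'$ has dimension at most $26\lambda$.
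\end{lemma}

\begin{proof}
Binary expansions are unique, so deleting the coordinates of any one counter is injective on $V$. The image of $V'$ then fills at least a fraction $2^{-\lambda}$ of $\{0,1\}^{n-\ell}$.

Consider four families of vectors orthogonal to $u$:
\begin{gather*}
\{e_{j,1}-e_{j,2}\}_{j<\ell},\qquad\{e_{j,1}-e_{j,3}\}_{j<\ell},\\
\{e_{j,1}+e_{j,2}-e_{j+1,1}\}_{j<\ell-1,\ j\text{ even}},\qquad
\{e_{j,1}+e_{j,2}-e_{j+1,1}\}_{j<\ell-1,\ j\text{ odd}}.
\end{gather*}
Within a family the supports are disjoint, and they avoid one of the counters. Fix a family and delete that counter. Let $z_1,\dots,z_q$ be members of the family that are linearly independent as functionals on $K$.

Say that $z_j$ is \emph{available} at a point $\eps\in\{0,1\}^{n-\ell}$ if $\eps+z_j$ or $\eps-z_j$ is again in the cube. For uniform $\eps$, these events are independent and have probability at least $1/4$. The moves $\pm z_j$ partition the cube into orbits. The orbit of $\eps$ has size $2^{a(\eps)}$, where $a(\eps)$ is the number of available vectors. So the number of orbits is $\sum_\eps2^{-a(\eps)}\le2^{n-\ell}(7/8)^q$.

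Suppose that two points of $V'$ have images in the same orbit. The moves preserve $u\cdot\eps$, so the points agree on the deleted counter. Their difference is thus a signed sum of the $z_j$. It is orthogonal to $K$, and hence zero. Each orbit therefore contains at most one image, which gives $2^{-\lambda}\le(7/8)^q$ and $q\le6\lambda$.

A vector orthogonal to all four families and to $e_{0,1}$ vanishes on all counters. So the vectors of $K$ that vanish on all counters form a subspace of codimension at most $24\lambda+1$ in $K$. They are constant on the image of $V'$, so by~\eqref{eq:odl} this subspace has dimension at most $\lambda$.
\end{proof}

The randomness serves two purposes. It prevents a small class of a flat in $\cF_2(m)$ from capturing much of $V$, and it makes $F(u)$ hard to describe.

\begin{lemma}\label{lem:random}
The free entries can be chosen so that the following hold for all integers $1\le m\le\gamma n$.
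\begin{enumerate}
\item If $m\ge8$ and $Y$ is a class of a flat in $\cF_2(m)$ with $|Y|\le2^{n-m+1}$, then $|Y\cap V|<2^{n-\ell-m/2}$.
\item If $d\ge2$ and $F(u)\in\cF_d(m)$, then $(11m)^dg(m)>\ell n/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each part fails with probability less than $1/2$.

Fix $m$ and $Y$ as in the first part, and fix an integer $r'$. Let $N$ be the number of $\eps\in Y$ with $u\cdot\eps=r'$, and let $q=\lfloor n/2\rfloor$. Consider a $q$-tuple of points of $Y$ whose restrictions to the free coordinates have rank $\rho$. All $q$ equations $u\cdot\eps=r'$ hold with probability at most $2^{-\ell\rho}$, since they determine $\rho$ free entries from the others. When a tuple is built point by point, at most $2^{q+3\ell}$ choices of the next point fail to increase the rank, by~\eqref{eq:odl}. Hence
\[
\mathbb E[N^q]\le\bigl(|Y|2^{-\ell}+2^{q+3\ell}\bigr)^q\le\bigl(2^{n-\ell-m+2}\bigr)^q .
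\]
By Markov's inequality, $N\ge2^{n-\ell-m/2}$ has probability at most $2^{-q(m/2-2)}\le2^{-mn/10}$.

There are at most $n2^\ell$ possible values $r'$ of $r$. By Lemma~\ref{lem:count}, there are at most $2^{102m^2g(m)}\le2^{mn/40}$ classes $Y$. So the first part fails for a given $m$ with probability at most $2^{-mn/20}$. The sum over $m\ge8$ is less than $1/2$.

For the second part, observe that $F(u)$ determines $u$. Indeed, every free entry $u_i$ is the total weight of some set $J$ of counter coordinates, and this equality is equivalent to $e_i-\mathbf 1_J\in F(u)$. There are at least $2^{\ell n/2}$ equally likely vectors $u$. At most $n^2$ pairs $(d,m)$ satisfy $(11m)^dg(m)\le\ell n/4$, and for each of them $|\cF_d(m)|\le2^{\ell n/4}$ by Lemma~\ref{lem:count}. So the second part fails with probability at most $n^22^{-\ell n/4}<1/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\log n\le L\le n$. There is an interval set on $n$ successors with precision $L$ such that, for all $d\ge2$, every gadget of delay at most $d$ has size $2^{\Omega((nL/\log n)^{1/d})}$. If $L=n$, every gadget of delay at most $2$ for this set has size $2^{\Omega(n)}$. The constants are absolute.
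\end{theorem}

\begin{proof}
Let $\ell=\lfloor\gamma L/2\rfloor$ and take $u$ from Lemma~\ref{lem:random}. The denominator $r$ is at most $n2^\ell\le2^L$. Consider a gadget of delay at most $d$ and size $\sigma$, and put $m=26\lambda=O(\log\sigma)$. If $m>\gamma n$, both claims hold. So assume $m\le\gamma n$. We prove that
\begin{equation}\label{eq:ind}
F(w)\in\cF_h(m)\qquad\text{for all $h\ge2$ and $w\in\cW_h$.}
\end{equation}
Write $w$ as a combination of a compatible set $W\subseteq\cW_{h-1}$. Then $F(w)\supseteq F(W)$, and $W$ is constant on a set $V'\subseteq V$ with $|V'|\ge2^{n-\ell-\lambda}$.

Let $h=2$. By Lemma~\ref{lem:dim}, a compatible set contains at most $m$ unit vectors. So all vectors of $\cW_1$, and hence of $W$, are $m$-sparse. Put $m'=\lceil-\log\den F(W)\rceil$. The set $V'$ lies in one class of $F(W)$, so $m'\le\ell+\lambda\le\gamma n$.

Suppose that $m'>m$. Then $F(W)\in\cF_2(m')$, and its classes have at most $2^{n-m'+1}$ points. The first part of Lemma~\ref{lem:random} gives $|V'|<2^{n-\ell-m'/2}$. So $m'<2\lambda$, a contradiction. Hence $\den F(W)\ge2^{-m}$, and $F(w)\in\cF_2(m)$.

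Let $h\ge3$. By Lemma~\ref{lem:dim}, at most $m$ members of $W$ span all of it. By induction, $F(W)$ is then an intersection of $m$ flats of $\cF_{h-1}(m)$, with repetitions allowed. It contains all differences of points of $V'$, so its codimension is at most $m$, again by Lemma~\ref{lem:dim}. This proves~\eqref{eq:ind}.

Lemma~\ref{lem:tight} now gives $F(u)\in\cF_d(m)$. By the second part of Lemma~\ref{lem:random},
\[
(11m)^d\log(en/m)>\ell n/4 .
\]
Hence $m=\Omega((nL/\log n)^{1/d})$. For $L=n$ and $d=2$, the inequality says that $(m/n)^2\log(en/m)$ exceeds a positive constant, so $m=\Omega(n)$.
\end{proof}

\begin{remark}
The lower bounds do not depend on the intervals being wide or containing $0$. Lemma~\ref{lem:tight} allows translation and scaling. So the size bounds of Theorems~\ref{thm:equal} and~\ref{thm:lower} remain valid when the hard set $Q$ is replaced by $\frac{1-\theta}{n}\mathbf 1_{[n]}+\theta Q$, for any $0<\theta<1$.
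\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}, because $U(n,L,d)$ is nondecreasing in $L$. Together with Theorem~\ref{thm:equal} they yield the following summary. By Proposition~\ref{prop:local}, it also describes the worst-case size, per state and action, of unfoldings of IMDPs.

\begin{corollary}
\begin{enumerate}
\item For fixed $d\ge2$, we have $U(n,\infty,d)=\exp(n^{2/d+o(1)})$, and $U(n,L,d)=\exp((nL)^{1/d+o(1)})$ for $2\log n\le L\le n$.
\item $U(n,\infty,2)=2^{\Theta(n)}$.
\item For fixed $\beta\ge1$, we have $U(n,\beta\log n,d)=n^{\Theta((n/\log n)^{1/d})}$, uniformly in $d\ge1$.
\item $U(n,\infty,d(n))$ is polynomially bounded in $n$ if and only if $d(n)=\Omega(\log n)$.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

We have determined how much hidden steps can save over the unfolding of~\cite{HHT16}. In the worst case, two steps leave the size exponential, three steps reduce it to $\exp(n^{2/3+o(1)})$, and logarithmically many steps make it polynomial.

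A factor of at most $O(\log n)$ in the exponent remains open for superpolynomial denominators, and we know no explicit intervals that attain Theorem~\ref{thm:lower}. Our lower bounds concern exact unfoldings whose delay is bounded on every path. They do not cover approximate unfoldings or a bound on the expected delay. Finally, we have treated the unfolding of a single IMDP. In a synchronous product of delayed unfoldings, a scheduler sees the hidden states of both components and can correlate them, so such products need a separate analysis.

\begin{thebibliography}{99}

\bibitem{BPSST26} S.~Bahmani, S.~Paul, S.~Schewe, S.~Soudjani, and A.~Trivedi. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966, 2026.

\bibitem{BW06} A.~Beimel and E.~Weinreb. Monotone circuits for monotone weighted threshold functions. \emph{Inf. Process. Lett.}, 97, 2006.

\bibitem{Bop86} R.~B. Boppana. Threshold functions and bounded depth monotone circuits. \emph{J. Comput. Syst. Sci.}, 32, 1986.

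\bibitem{CHK13} T.~Chen, T.~Han, and M.~Kwiatkowska. On the complexity of model checking interval-valued discrete time Markov chains. \emph{Inf. Process. Lett.}, 113, 2013.

\bibitem{COS17} X.~Chen, I.~C. Oliveira, and R.~A. Servedio. Addition is exponentially harder than counting for shallow monotone circuits. In \emph{STOC}, 2017.

\bibitem{Erd45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.

\bibitem{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.

\bibitem{GLD00} R.~Givan, S.~Leach, and T.~Dean. Bounded-parameter Markov decision processes. \emph{Artif. Intell.}, 122, 2000.

\bibitem{HHT16} V.~Hashemi, H.~Hermanns, and A.~Turrini. Compositional reasoning for interval Markov decision processes. arXiv:1607.08484, 2016.

\bibitem{HL24} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

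\bibitem{HS26} C.~Hertrich and M.~Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

\bibitem{JS82} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM}, 29, 1982.

\bibitem{KKS95} J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.}, 8, 1995.

\bibitem{Odl88} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47, 1988.

\bibitem{PLSS13} A.~Puggelli, W.~Li, A.~L. Sangiovanni-Vincentelli, and S.~A. Seshia. Polynomial-time verification of PCTL properties of MDPs with convex uncertainties. In \emph{CAV}, 2013.

\bibitem{Rad98} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}. Kluwer, 1998.

\bibitem{Roc69} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}. Univ. of North Carolina Press, 1969.

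\bibitem{Sau72} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13, 1972.

\bibitem{Sch67} W.~M. Schmidt. On heights of algebraic subspaces and Diophantine approximations. \emph{Ann. of Math.}, 85, 1967.

\bibitem{Seg95} R.~Segala. \emph{Modeling and Verification of Randomized Distributed Real-Time Systems}. PhD thesis, MIT, 1995.

\bibitem{SVA06} K.~Sen, M.~Viswanathan, and G.~Agha. Model-checking Markov chains in the presence of uncertainties. In \emph{TACAS}, 2006.

\bibitem{VY96} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.

\end{thebibliography}

\end{document}
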